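\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sq}{\mathsf{sq}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
{\bf\LARGE General Loss Functions Generalize Alike\\[3pt] on Gaussian Data, for Every Covariance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how the training loss affects the test error of the implicit bias of gradient descent in overparameterized linear classification with Gaussian data. No condition is placed on the shape of the covariance spectrum or on the direction and strength of the signal. With label noise, one explicit spectral quantity gives the squared ratio of contamination to surviving signal, up to constants, simultaneously for all convex decreasing losses and for the squared loss. Thus all of these losses overfit benignly on exactly the same problems. Whenever they do, we give a closed form for the implicit bias that yields the exact leading constant. The constant does depend on the loss. In noisy isotropic mixtures with a strong signal, the logistic loss is the worst of the convex decreasing losses, and heavy tails improve the error exponent by a factor approaching four. For noiseless halfspace labels we also find a necessary and sufficient condition for consistency. It is the same for all convex decreasing losses, and strictly weaker than the condition for the squared loss.
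\end{abstract}

\section{Introduction}

An overparameterized linear classifier can fit its training labels in infinitely many ways. The training loss decides which of them gradient descent finds. The squared loss gives the minimum-norm interpolator (MNI), exponentially-tailed losses give the hard-margin support vector machine (SVM)~\cite{soudry}, and heavier tails give other solutions whose margin can be much smaller~\cite{jdst}. Muthukumar et al.~\cite{muthu} asked whether this choice matters for the test error.

Lai and Muthukumar~\cite{lai} showed that when the Gram matrix is close to a multiple of the identity, a general family of convex losses leads to solutions at a small Euclidean angle from the MNI. They left open the problem of tight non-asymptotic bounds on the test risk, and noted that it is unknown whether heavy-tailed losses are provably worse. Two obstacles separate their result from these questions. First, a single large covariance eigenvalue destroys the condition on the Gram matrix, although such eigenvalues are typical of benign overfitting~\cite{bllt}. Second, the part of an interpolating classifier that carries the signal is usually a vanishing fraction of its Euclidean norm. Two classifiers at a vanishing angle can therefore have very different errors.

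\paragraph{Our contributions:}
We answer these questions for the two standard Gaussian models, single-index labels and noisy mixtures, with arbitrary covariance.

\textbf{In Section~\ref{sec:noisy}} we prove matching finite-sample upper and lower bounds that hold for all losses at once (Theorem~\ref{thm:main}). They give a necessary and sufficient condition for benign overfitting in which the loss does not appear. We then find the implicit bias in closed form, in the norm that determines the test error (Theorem~\ref{thm:exact}).

\textbf{In Section~\ref{sec:clean}} we characterize consistency for noiseless halfspace labels (Theorem~\ref{thm:clean}). The convex decreasing losses again agree with one another, and the squared loss separates from them.

Finally, \textbf{in Section~\ref{sec:converse}} we show how far losses can differ within these equivalences (Proposition~\ref{prop:compare}). Heavy tails are provably worse than exponential tails on some problems and provably better on others.

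\subsection{Related work}

\paragraph{Implicit bias of general losses:}
Ji et al.~\cite{jdst} and Ji and Telgarsky~\cite{jt} describe the implicit bias through convex programs. Wang et al.~\cite{wang} identify it for polynomial tails. They also prove an upper bound on its error under label shift when $d\gtrsim n^3\log n$, where importance weights let it beat the SVM. The key step of~\cite{lai} is that dual variables and margins are oppositely ordered. We use the same monotonicity, applied to a different comparison vector.

\paragraph{Generalization of the MNI and the SVM:}
We borrow the split of the spectrum into a head and a tail from Bartlett et al.~\cite{bllt}, and the notions of survival and contamination from~\cite{muthu}. The SVM has been analyzed through its exact equality with the MNI~\cite{muthu,hsu} and for nearly orthogonal mixtures~\cite{cl,hvz}. Tsigler et al.~\cite{tsigler} analyze the MNI and ridge regression on mixtures under an effective-rank condition. They identify the regularized discriminant direction that also appears below, and leave a matching bound under label noise open. Shamir~\cite{shamir} and Zhou et al.~\cite{zhou} obtain sufficient conditions for benign overfitting of the SVM by relating it to the squared hinge loss.

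\paragraph{Proportional asymptotics:}
When $d\propto n$, limiting errors are known for the SVM~\cite{mrsy} and for regularized convex losses~\cite{loureiro}, as solutions of systems of equations. The proximal relation between a fitted value and its leave-one-out version is central to that literature~\cite{elkaroui,sur}. Our Lemma~\ref{lem:self} is a coarse form of this relation that holds for every spectrum and every vector in the span of the data.

\paragraph{Comparison to related work:}
Table~\ref{tab} places our results. To our knowledge, no earlier work gives matching risk bounds, or a criterion for consistency, for general losses and a general spectrum.

\begin{table}[h]\centering
\caption{Results on interpolating linear classifiers.}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
& Euclidean geometry & Test error, restricted regimes & Test error, every spectrum\\\hline
MNI and SVM & \cite{soudry,hsu} & \cite{muthu,cl,hvz,tsigler,shamir,zhou,mrsy} & This work\\\hline
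General losses & \cite{jdst,jt,lai} & \cite{wang,loureiro} & This work\\\hline
\end{tabular}
\end{table}

\paragraph{Notation:}
$\nm{\cdot}$ is the Euclidean or operator norm and $\nm{\cdot}_F$ is the Frobenius norm. On $\R^n$ we put $\ip{x}{y}_n=x^\top y/n$ and $\nn{x}=\nm{x}/\sqrt n$. Scalar functions act entrywise, $x_-=\max(-x,0)$, and $Z$ is a standard normal variable. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$ depend only on the parameter $\nu$ of Assumption~\ref{asm:noise}.

\section{Risk Equivalences for Noisy Labels}\label{sec:noisy}

\paragraph{Problem setup.}
We observe i.i.d.\ pairs $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$, such that
\[
z_i:=y_ix_i=t_i\mu+\Gamma^{1/2}g_i .
\]
Here $\mu\ne0$, $\Gamma\succeq0$, and $g_i\sim\mathcal N(0,I_d)$ is independent of the scalar $t_i$. This covers two models.
\begin{itemize}
\item \emph{Single-index labels.} Here $x\sim\mathcal N(0,\Sigma)$, and $y$ depends on $x$ only through $\ip{w^*}{x}$, where $w^{*\top}\Sigma w^*=1$. Take $t=y\ip{w^*}{x}$, $\mu=\Sigma w^*$ and $\Gamma=\Sigma-\mu\mu^\top$.
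\item \emph{Mixtures.} The classes are $\mathcal N(\pm\mu,\Gamma)$ and labels are flipped with probability $q$. Then $t=\pm1$ and $\Prob(t=-1)=q$.
\end{itemize}
We measure a classifier $w$ by its squared ratio of contamination to survival,
\[
\cR(w):=\frac{w^\top\Gamma w}{\ip{w}{\mu}^2}\quad\text{if }\ip{w}{\mu}>0,\qquad \cR(w):=\infty\quad\text{otherwise}.
\]
When $\cR$ is finite, the test error is exactly $\Prob(t+\sqrt{\cR}\,Z\le0)$. In the single-index model $\cR$ is the squared tangent of the $\Sigma$-angle between $w$ and $w^*$. For logistic or randomly flipped halfspace labels, $\cR\to0$ is therefore Bayes consistency. In the mixture model the error is $q+(1-2q)\Prob(Z>\cR^{-1/2})$, so $\cR\to0$ means that the error tends to the noise rate. We call a sequence of classifiers \emph{consistent} if $\cR\to0$ in probability as $n\to\infty$. The parameters $d,\mu,\Gamma$ may depend on $n$.

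Let $P$ be the orthogonal projection onto $\mu^\perp$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $P\Gamma P$, padded with zeros. We assume throughout that the model is overparameterized, in the sense that
\[
\kappa:=\frac1n\sum_{j>n}\lambda_j>0 .
\]
The $z_i$ are then almost surely linearly independent. In this section we also assume that the labels are informative and noisy.

\begin{assumption}\label{asm:noise}
For some $\nu>0$ we have $\E t\ge\nu$, $\E t^6\le1/\nu$, $\Prob(t\ge\nu)\ge\nu$ and $\Prob(t\le-\nu)\ge\nu$.
\end{assumption}
This holds for logistic labels, and in both models for any flip probability $q\in(0,1/2)$.

\paragraph{The implicit bias formulation.}
For $p\in[0,\infty)$, let $w_p$ be the unique vector with positive margins such that
\[
w_p=\sum_{i=1}^n\ip{w_p}{z_i}^{-(p+1)}z_i .
\]
It minimizes $\frac12\nm{w}^2+\frac1p\sum_i\ip{w}{z_i}^{-p}$, where the second term is read as $-\sum_i\log\ip{w}{z_i}$ for $p=0$. Let $w_\infty$ be the SVM, let $w_\sq$ be the MNI, and put $\cP:=[0,\infty]\cup\{\sq\}$. This family contains every implicit bias.

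\begin{lemma}\label{lem:bias}
Let $\ell$ be convex, differentiable, strictly decreasing and bounded below. Run gradient descent on $\sum_i\ell(\ip{w}{z_i})$ with positive step sizes. Suppose that the objective tends to its infimum, the updates are bounded, and the iterates converge in direction. Then the limit is the direction of $w_p$, where
\[
p+1=\liminf_{u\to\infty}\frac{\log(1/|\ell'(u)|)}{\log u}\in[1,\infty].
\]
\end{lemma}
The proof is in Appendix~\ref{app:bias}. Convergence in direction is what it means for an implicit bias to exist. It is known for the losses of~\cite{jt,lai}, and every $p\in(0,\infty)$ is realized by a loss with tail $u^{-p}$~\cite[Proposition~1]{wang}.

\subsection{Main Results}

For $s>0$ put $R_s:=(\Gamma+sI)^{-1}$ and
\[
M(s):=\mu^\top R_s\mu,\qquad B(s):=\frac{\mu^\top R_s\Gamma R_s\mu}{M(s)^2},\qquad V(s):=\frac1n\sum_j\Big(\frac{\lambda_j}{\lambda_j+s}\Big)^2 .
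\]
These are a signal strength, a bias and a variance. The quantity that governs all losses is
\[
\Delta(s):=B(s)+\Big(1+\frac1{M(s)}\Big)^2V(s),\qquad \Delta:=\Delta(\kappa).
\]

\subsubsection{Matching bounds for all losses}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:noise}, the following hold for all $n\ge C$ and all $d,\mu,\Gamma$ with $\kappa>0$.
\begin{enumerate}
\item Let $\delta\in(0,1)$ and $\Delta\log^2(3/\delta)\le c$. With probability at least $1-\delta-C/n$,
\[\sup_{p\in\cP}\cR(w_p)\le C\Delta\log^2(3/\delta).\]
\item With probability at least $c$,
\[\inf_{p\in\cP}\cR(w_p)\ge c\min\{1,\Delta\}.\]
\end{enumerate}
\end{theorem}

Both bounds are uniform in $p$, so they also apply to a loss chosen after seeing the data. The next statement is immediate.

\begin{corollary}\label{cor:iff}
Under Assumption~\ref{asm:noise} with fixed $\nu$, let $p_n\in\cP$ be arbitrary and possibly data-dependent. Then $w_{p_n}$ is consistent if and only if $\Delta\to0$.
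\end{corollary}

For example, if $\Gamma=I_d$ and $d\ge3n$, then
\[
\Delta\asymp\frac1{\nm\mu^2}+\frac nd+\frac{d}{n\nm{\mu}^4}.
\]
This is the expression found for the SVM in~\cite{hvz}. In general $\Delta$ can vanish while $M(\kappa)\to0$, which is the regime of~\cite{muthu} where classification succeeds and regression fails. It can also vanish while the condition number of the Gram matrix diverges.

\paragraph{Proof sketch for Theorem~\ref{thm:main}:}
The full proof is in Appendix~\ref{app:main}. For finite $p$, let $\psi_p(u)$ be the unique $b>u_-$ with $b(u+b)^{p+1}=1$. Put $\psi_\infty(u)=\max(1-u,0)$ and $\psi_\sq(u)=1-u$. After rescaling, the dual variables $b$ and the margins $m$ satisfy $b=\psi_p(m-b)$.

\textbf{In Step 1,} we compare $b$ with the vector $\psi_p(\alpha t)$, where $\alpha=\ip{w}{\mu}$. These vectors are Lipschitz functions of one scalar per example, so we can control them uniformly over the loss. \textbf{In Step 2,} monotonicity of $\psi_p$ bounds the error of the comparison. The mislabeled examples supply the curvature needed along large eigenvalues. \textbf{Step 3} determines $\alpha$. The lower bound uses a separate fact, valid for every spectrum: each margin equals signal plus self-influence, up to an error whose mean square is of the order of $w^\top\Gamma w$.

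\subsubsection{A closed form with exact constants}

For $p\in\cP$, define $\alpha_p,\beta_p,\sigma_p>0$ and an effective penalty $\kappa_p$ by
\begin{equation}\label{eq:scalars}
\frac{\alpha_p}{M(\kappa)}=\E[t\,\psi_p(\alpha_pt)],\qquad \beta_p=-\E\,\psi_p'(\alpha_pt),\qquad \sigma_p^2=\E\,\psi_p(\alpha_pt)^2,\qquad \kappa_p=\frac{\kappa}{\beta_p}.
\end{equation}
The first equation has a unique solution because its right side is continuous, nonincreasing in $\alpha_p$ and positive at zero. Let $D:=\Gamma^{1/2}P\Gamma^{1/2}$, whose eigenvalues are the $\lambda_j$, and let $S_s:=D(D+sI)^{-1}$.

\begin{theorem}\label{thm:exact}
Fix $p\in\cP$ and a law of $t$ that satisfies Assumption~\ref{asm:noise} and is either atomless or supported on $\{\pm1\}$. If $n\to\infty$ and $\Delta\to0$, there are vectors $\xi\sim\mathcal N(0,I_d)$ such that
\[
\bigg\|\frac{\Gamma^{1/2}w_p}{\ip{w_p}{\mu}}-\frac{\Gamma^{1/2}R_{\kappa_p}\mu}{M(\kappa_p)}-\frac{\sigma_p}{\alpha_p\beta_p}\,\frac{S_{\kappa_p}\xi}{\sqrt n}\bigg\|=o_{\Prob}(\sqrt\Delta).
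\]
If in addition $\nm{S_\kappa}_F/\nm{S_\kappa}\to\infty$, then
\begin{equation}\label{eq:exact}
\cR(w_p)=(1+o_{\Prob}(1))\Big[B(\kappa_p)+\frac{\sigma_p^2}{\alpha_p^2\beta_p^2}V(\kappa_p)\Big].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. By Corollary~\ref{cor:iff}, the expansion covers the entire benign regime. It says that every loss produces a ridge-regularized linear discriminant plus Gaussian noise. The loss sets only the penalty and the noise level, through one scalar equation.

\section{Consistency Equivalences for Noiseless Labels}\label{sec:clean}

We now consider the single-index model with $y=\operatorname{sign}\ip{w^*}{x}$, so that $t$ is distributed as $|Z|$. There are no wrong labels to absorb, and this opens a second route to consistency. It is measured by
\[
\Delta_0:=\inf_{s>0}\Big\{\frac1{M(s)}+\frac1n\sum_j\frac{\lambda_j}{\lambda_j+s}\Big\}.
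\]

\begin{theorem}\label{thm:clean}
Let $t\sim|Z|$, and let $p_n\in[0,\infty]$ be arbitrary and possibly data-dependent. Then $w_{p_n}$ is consistent if and only if $\min\{\Delta,\Delta_0\}\to0$. The MNI is consistent if and only if $\Delta\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:clean}. Together with Corollary~\ref{cor:iff}, it shows that maximizing the margin plays no role in consistency for Gaussian covariates, with or without noise. The criteria for the decreasing losses and for the MNI do differ. For $\Sigma=\operatorname{diag}(j^{-2})_{j\le d}$, $d\ge n+2$ and $w^*$ the first coordinate vector, we have $\Delta_0\lesssim n^{-2/3}$ and $\Delta\gtrsim1$.

\section{A converse result}\label{sec:converse}

The equivalence in Theorem~\ref{thm:main} cannot be improved to asymptotic equality, and its constants must depend on the noise level.

\begin{proposition}\label{prop:compare}
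Fix $p\in[0,\infty]$.
\begin{enumerate}
\item \emph{Weak signal.} Under the conditions of~\eqref{eq:exact}, if $M(\kappa)\to0$, then
\[
1-o_{\Prob}(1)\le\frac{\cR(w_p)}{\cR(w_\infty)}\le\Big(1+\frac1{p+1}\Big)^2+o_{\Prob}(1).
\]
\item \emph{Strong signal, flat spectrum.} Consider the mixture with fixed $q\in(0,1/2)$, $\Gamma=I_d$ and $\nm\mu^2\gg d/n\gg1$. Put $\gamma=q/(1-q)$ and $\theta=\gamma^{1/(p+1)}$. Then
\[
\cR(w_p)=(1+o_{\Prob}(1))\,K_p\,\frac nd,\qquad K_p:=\gamma\Big(\frac{1+\theta}{1-\gamma\theta}\Big)^2 .
\]
The constant $K_p$ is strictly increasing in $p$, and $K_\infty=4K_0$.
\item \emph{Strong signal, spiked spectrum.} In Part 2, let $q\le1/4$ and $p<\infty$. Replace $k$ eigenvalues of $\Gamma$ in directions orthogonal to $\mu$ by a value $\lambda\gg d/n$, where $1+n^2/d\ll k\ll n$. Then
\[
\frac{\cR(w_p)}{\cR(w_\infty)}\ge\frac{1-o_{\Prob}(1)}{4(4p+5)^2q^2}.
\]
\end{enumerate}
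\end{proposition}

The proof is in Appendix~\ref{app:compare}. In Part 2, the test error exceeds $q$ by $\exp(-(1+o_\Prob(1))\,d/(2K_pn))$. If this excess is $\varepsilon$ for the logistic loss, it is $\varepsilon^{K_\infty/K_p+o_\Prob(1)}$ for a loss with tail $u^{-p}$, and $K_\infty/K_p\to4$ as $p\downarrow0$. No importance weights or distribution shift are involved. Part 3 shows that a few large eigenvalues can reverse the ranking, by an unbounded factor as $q\to0$.

\section{Discussion}

In the models studied here, the choice among convex decreasing losses never decides whether learning succeeds. At a fixed positive noise level it changes $\cR$ by at most a constant factor, which Theorem~\ref{thm:exact} computes. In mixtures this factor multiplies the error exponent, so tuning the tail of the loss can still be worthwhile.

Our results concern binary labels, Gaussian data and the limiting direction of gradient descent. They do not cover losses for which no limiting direction exists. For noiseless halfspace labels we determine consistency but not rates, and we do not treat noiseless mixtures. Part 3 of Proposition~\ref{prop:compare} suggests that the loss has a larger effect there.

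\appendix
\part*{Appendix}

\section{Preliminaries}

\subsection{Proof of Lemma~\ref{lem:bias} (the family of implicit biases)}\label{app:bias}

Put $\phi=-\ell'>0$ and $\iota=\liminf_{u\to\infty}\log(1/\phi(u))/\log u$. Since $\phi$ is nonincreasing and integrable at infinity, $u\phi(u)\to0$, so $\iota\ge1$.

Write the iterates as $w^{(k)}=w^{(0)}+\sum_iA_{k,i}z_i$. All their margins tend to infinity. By linear independence, the increasing sequences $A_{k,i}$ have bounded increments, and $A_{k,i}/\nm{w^{(k)}}\to a_i\ge0$. The limiting direction is $\sum_ia_iz_i$, and its margins $m_i\ge0$ satisfy $\sum_ia_im_i=1$.

Fix $i$ with $a_im_i>0$, any $j$, and numbers $0<\rho_1<m_i/a_i$ and $\rho_2>m_j/a_i$. For large $k$ and $x\in[A_{k,i},A_{k+1,i}]$, we have $\ip{w^{(k)}}{z_i}\ge\rho_1x$ and $\ip{w^{(k)}}{z_j}\le\rho_2x$. With $F(x)=\phi(\rho_2x)/\phi(\rho_1x)$, the update rule gives
\[
A_{k+1,j}-A_{k,j}\ge\int_{A_{k,i}}^{A_{k+1,i}}F(x)\,dx .
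\]
Summing gives $\int_1^XF\le(a_j/a_i+o(1))X$. Integration by parts gives $\int_1^XF\,dx/x\le(a_j/a_i+o(1))\log X$. Jensen's inequality, a change of variables and monotonicity of $\phi$ now yield
\[
\log\Big(\frac{a_j}{a_i}+o(1)\Big)\log X\ge\int_1^X\log F\,\frac{dx}x=\int_{\rho_2X}^{\rho_1X}\log\frac1{\phi(u)}\frac{du}u+O(1)\ge\log\frac{\rho_1}{\rho_2}\,\log\frac1{\phi(\rho_2X)}+O(1).
\]
The last inequality holds for either order of $\rho_1,\rho_2$. Let $X\to\infty$ along a sequence attaining $\iota$, and then let $\rho_1/\rho_2\uparrow m_i/m_j$.

If $\iota<\infty$, we get $m_j>0$ and $a_jm_j^\iota\ge a_im_i^\iota$. We may then exchange $i$ and $j$, so $a_jm_j^\iota$ is constant in $j$. Up to scale, this is the equation of $w_{\iota-1}$. If $\iota=\infty$, we get $m_j\ge m_i$ for all $j$. Thus all margins are positive and $a$ is supported on the smallest ones, which characterizes the SVM. \qed

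\subsection{Characteristic equations}

Let $G$ have rows $g_i^\top$, and write $t=(t_i)_{i\le n}$. We work in an eigenbasis of $D$, in which $G$ is still standard Gaussian. A subscript that is a set of indices restricts to those coordinates, or to those columns of $G$. Put $h=\Gamma^{1/2}\mu/\nm\mu^2$.

For $w=\sum_ia_iz_i$, let $\alpha=\ip w\mu$, $v=\Gamma^{1/2}w$ and $m_i=\ip w{z_i}$. Thus $\cR(w)=\nm v^2/\alpha^2$ when $\alpha>0$. Since $Pw=P\Gamma^{1/2}G^\top a$,
\begin{equation}\label{eq:basic}
m=\alpha t+Gv,\qquad v=\alpha h+DG^\top a,\qquad \frac{\alpha}{\nm\mu^2}=t^\top a+h^\top G^\top a,\qquad \nm w^2\ge a^\top GDG^\top a .
\end{equation}
The vector $x=R_s\mu/M(s)$ satisfies $\ip x\mu=1$ and $\Gamma x+sx=\mu/M(s)$. Applying $\Gamma^{1/2}P$ and $\mu^\top/\nm\mu^2$ to this equation gives
\begin{equation}\label{eq:hs}
h_s:=(I-S_s)h=\frac{\Gamma^{1/2}R_s\mu}{M(s)},\qquad B(s)=\nm{h_s}^2,\qquad \frac1{M(s)}=\frac s{\nm\mu^2}+h^\top h_s\ge B(s).
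\end{equation}
Hence multiplying $s$ by $k\ge1$ multiplies each of $\sqrt B$, $1/M$ and $1/\sqrt V$ by a factor in $[1,k]$.

Given $s>0$, put $b=nsa$ and $r=G^\top b/n$. Equations~\eqref{eq:basic} and~\eqref{eq:hs} give
\begin{equation}\label{eq:v}
v=\alpha h+Dr/s=\alpha h_s+S_s(v+r),\qquad \frac\alpha{M(s)}=\ip tb_n+h_s^\top(v+r).
\end{equation}
For fixed $s$, we have $\nn{Gh_s}\le2\nm{h_s}$ with probability $1-\exp(-cn)$. On this event,
\begin{equation}\label{eq:su}
\Big|\frac\alpha{M(s)}-\ip tb_n\Big|\le2\sqrt{B(s)}\,(\nm v+\nn b).
\end{equation}

Rescaling $w_p$ by a positive factor does not change $\cR$. For finite $p$ we can choose the scale so that $b_im_i^{p+1}=1$. For $p\in\{\infty,\sq\}$ we choose it so that $\min_im_i=1$. We call this \emph{normalizing at level $s$}. In all cases $b_im_i\le1+|b_i|$. Writing $\psi=\psi_p$, we obtain
\begin{equation}\label{eq:prox}
b=\psi(u),\quad u:=m-b=\alpha t+e,\quad e:=Gv-b,\qquad s\nm w^2=\ip bm_n\le1+\nn b .
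\end{equation}
Every $\psi_p$ satisfies
\begin{equation}\label{eq:psi}
\psi(0)=1,\qquad -1\le\psi'\le0,\qquad \psi'\le-\tfrac13\ \text{ on }(-\infty,\tfrac12],\qquad |\psi(u)|\ge u_- .
\end{equation}
Indeed, for finite $p$ we have $\psi'=-(p+1)\psi/(u+(p+2)\psi)$, and $u\le1/2$ implies $\psi(u)\ge1/2\ge u$. The other two cases are clear.

\subsection{Probabilistic tools}

Let $I_\pm=\{i:\pm t_i\ge\nu\}$. Under Assumption~\ref{asm:noise}, Chebyshev's inequality shows that with probability $1-C/n$,
\begin{equation}\label{eq:t}
\ip t\one_n\ge\nu/2,\qquad \frac1n\sum_i|t_i|^3\le C,\qquad |I_\pm|\ge\nu n/2 .
\end{equation}
We condition on such a $t$. The tools in this subsection use only the middle inequality. We need two standard facts.

\begin{itemize}
\item[(F1)] Let $G'$ be a standard Gaussian matrix with $k$ rows, let $A\succeq0$ be fixed, and let $x\ge k$. With probability $1-2\exp(-x)$,
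\[
\nm{G'AG'^\top-\tr(A)I}\le C_0\big(\sqrt x\nm A_F+x\nm A\big),
\]
where $C_0$ is universal~\cite[Lemma 8]{hsu}. In particular $\nm{G'A^{1/2}}^2\lesssim\tr A+x\nm A$. We take $x=n$ unless stated otherwise.
\item[(F2)] Let $I\subset[n]$ be fixed, and let $U\subset\R^d$ be a subspace of dimension at most $k$, independent of $(g_i)_{i\in I}$. With probability $1-\exp(-x)$, for all $\alpha\in\R$ and $v\in U$,
\[
\Big|\frac1n\sum_{i\in I}\big[(\alpha t_i+g_i^\top v)_--\E_Z(\alpha t_i+\nm vZ)_-\big]\Big|\lesssim\sqrt{\frac{k+1+x}n}\,(|\alpha|+\nm v).
\]
The mean of the supremum over $|\alpha|+\nm v\le1$ is bounded by symmetrization and contraction. The supremum is $n^{-1/2}$-Lipschitz in $(g_i)_{i\in I}$, so Gaussian concentration applies~\cite{lt}.
\end{itemize}

The next lemma provides uniformity over the loss.

\begin{lemma}\label{lem:unif}
Let $\mathsf L$ be a random linear map from $\R^n$ to a Euclidean space, whose entries are polynomials of degree at most $k\le3$ in Gaussian variables. Suppose that $\E\nm{\mathsf Lx}^2\le\omega^2\nn x^2$ for all fixed $x$. With probability $1-\delta$, for all $\alpha\in\R$ and $p\in\cP$,
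\[
\nm{\mathsf L\psi_p(\alpha t)}\lesssim\omega(1+|\alpha|)\log^{k/2}(3/\delta).
\]
\end{lemma}
\begin{proof}
Let $\chi_x\in\R^n$ have entries $1\{0<x<t_i\}-1\{t_i<x<0\}$. Then
\begin{equation}\label{eq:layer}
\psi(\alpha t)=\one+\int_\R\alpha\psi'(\alpha x)\chi_x\,dx,\qquad \nn{\chi_x}\lesssim\min\{1,|x|^{-3/2}\}.
\end{equation}
So $\nm{\mathsf L\psi(\alpha t)}\le(1+|\alpha|)Y$, where $Y=\nm{\mathsf L\one}+\int\nm{\mathsf L\chi_x}dx$ depends on neither $\alpha$ nor $p$. For $j\ge2$, Gaussian hypercontractivity~\cite{lt} gives $(\E\nm{\mathsf Lx}^j)^{1/j}\lesssim j^{k/2}\omega\nn x$. Minkowski's inequality gives $(\E Y^j)^{1/j}\lesssim j^{k/2}\omega$. Apply Markov's inequality with $j=2\log(3/\delta)$.
\end{proof}

Fix a universal integer $L\ge2$ with $C_0(L^{-1/2}+L^{-1})\le1/2$, and put
\[
\kappa':=\frac1n\sum_{j>Ln}\lambda_j,\qquad \Omega^2:=n\lambda_{Ln+1}^2+\sum_{j>Ln}\lambda_j^2 .
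\]

\begin{lemma}\label{lem:self}
With probability $1-C\exp(-cn)$, every $w=\sum_ia_iz_i$ satisfies
\[
\Omega\nm a\lesssim\nm v\qquad\text{and}\qquad\nn{Gv-n\kappa'a}\lesssim\nm v .
\]
On the same event, if $\kappa'>0$ and $w_p$ is normalized at level $\kappa'$, then $\nn e\lesssim\nm v$ and $\nn b\lesssim1+\nm v$.
\end{lemma}
\begin{proof}
Let $T=\{j>Ln\}$ and $\lambda=\lambda_{Ln+1}$. The first claim is trivial if $\lambda=0$. Otherwise, let $Q$ be the diagonal contraction with entries $\min\{1,\lambda/\lambda_j\}$, and let $\Pi$ project orthogonally to $Qh$. By~\eqref{eq:basic}, $\nm v\ge\nm{\Pi Qv}=\nm{\Pi QDG^\top a}$. The matrix $A=DQ\Pi QD$ satisfies $\nm A\le\lambda^2$ and
\[
\tr A\ge(Ln-1)\lambda^2+\sum_{j\in T}\lambda_j^2\ge\max\{Ln\lambda^2,\Omega^2\}.
\]
Since $\nm A_F^2\le\nm A\tr A$, (F1) and the choice of $L$ give $GAG^\top\succeq\frac12\tr(A)I$. Hence $\nm v^2\ge\Omega^2\nm a^2/2$.

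By (F1) we also have $\nm{G_{T^c}}\lesssim\sqrt n$, $\nn{G_Th_T}\lesssim\nm{h_T}$, $\nm{D_TG_T^\top}\lesssim\Omega$ and $\nm{G_TD_TG_T^\top-n\kappa'I}\lesssim\sqrt n\,\Omega$. In particular $|\alpha|\nm{h_T}\le\nm{v_T}+C\Omega\nm a\lesssim\nm v$. So each term of
\[
Gv-n\kappa'a=G_{T^c}v_{T^c}+\alpha G_Th_T+(G_TD_TG_T^\top-n\kappa'I)a
\]
has $\nn\cdot$-norm at most $C\nm v$. Finally, \eqref{eq:basic} and~\eqref{eq:prox} give
\[
1+\nn b\ge\kappa'a^\top G_TD_TG_T^\top a\ge\nn b^2-C\nn b\,\Omega\nm a,
\]
so $\nn b\lesssim1+\nm v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (matching bounds)}\label{app:main}

\subsection{Upper bound}\label{app:upper}

Normalize $w_p$ at level $\kappa$, and evaluate $M,B,V,S$ at $\kappa$. Put $\Lambda=\log(3/\delta)$, so that $B$ and $V$ are at most $\Delta\le c/\Lambda^2$. None of the events below depends on $p$.

\paragraph{Step 1: the comparison vector.}
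For $\eta\in(0,1]$, let $H=\{j:\lambda_j>\eta\kappa\}$, $T=H^c$ and $K=G_TD_TG_T^\top/(n\kappa)$. The definitions of $V$ and $B$ give
\[
|H|\le4nV/\eta^2,\qquad \nm{D_T}_F^2\le4n\kappa^2V,\qquad \nm{h_T}\le2\sqrt B .
\]
If $|H|\le n$, Cauchy--Schwarz gives
\begin{equation}\label{eq:trace}
0\le\frac{\tr D_T}{n\kappa}-1=\frac1{n\kappa}\sum_{|H|<j\le n}\lambda_j\le2\sqrt V .
\end{equation}
By (F1) and the identity $\E\nm{(GAG^\top-\tr(A)I)x}^2=(n+1)\nm A_F^2\nm x^2$, we get
\begin{equation}\label{eq:K}
\nm{K-I}\le C\sqrt V+C_0\eta,\qquad \E\nn{(K-I)x}^2\lesssim V\nn x^2,\qquad \E\nm{SG^\top x/n}^2=V\nn x^2 .
\end{equation}
Fix a small universal $\eta$. For small $c$ we then have $\nm{K-I}\le1/4$ and $\nm{G_H}+\nm{SG^\top}\lesssim\sqrt n$, and $|H|/n$ is as small as we wish. Define
\[
b^0=\psi(\alpha t),\qquad f=b-b^0,\qquad r^0=G^\top b^0/n,\qquad e^0=\alpha G_Th_T+(K-I)b^0 .
\]
By~\eqref{eq:v},
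\begin{equation}\label{eq:e}
e=G_Hv_H+e^0+(K-I)f .
\end{equation}
By~\eqref{eq:K} and Lemma~\ref{lem:unif}, outside a further event of probability $\delta+\exp(-cn)$,
\[
\nn{e^0}+\nm{Sr^0}\lesssim E:=|\alpha|\sqrt B+\Lambda\sqrt V(1+|\alpha|).
\]

\paragraph{Step 2: contamination.}
We have $f=\psi(\alpha t+e)-\psi(\alpha t)$, so~\eqref{eq:psi} gives $\nn f^2\le-\ip fe_n$. On $H$ we have $r_H=\kappa D_H^{-1}(v_H-\alpha h_H)$ and $S_H\succeq(\eta/2)I$. Hence
\[
-\ip f{G_Hv_H}_n=-\kappa v_H^\top D_H^{-1}v_H+\alpha\kappa v_H^\top D_H^{-1}h_H+v_H^\top r_H^0\le CE\nm{v_H},
\]
where we used $\kappa D_H^{-1}h_H=S_H^{-1}(h_\kappa)_H$. Together with~\eqref{eq:e}, this gives
\begin{equation}\label{eq:mono}
\nn f^2\lesssim E\,(\nm{v_H}+\nn f).
\end{equation}

Let $I$ be whichever of $I_\pm$ has $\alpha t_i\le0$ on it. We use only that $|I|\gtrsim n$, that $I$ is one of boundedly many sets determined by $t$, and that $\alpha t_i\le1/2$ on $I$. By~\eqref{eq:psi}, $(e_i)_-\le3|f_i|$ for $i\in I$. Apply (F2) with $U=\R^H$, with zero in place of $\alpha$, and with $x$ a small multiple of $n$. Using~\eqref{eq:e}, we get
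\[
\nm{v_H}\lesssim\frac1n\sum_{i\in I}\big((G_Hv_H)_i\big)_-\lesssim\nn f+E .
\]
Combining this with~\eqref{eq:mono} gives $\nn f+\nm{v_H}\lesssim E$. On $T$ we have $D_T/\kappa\preceq2S_T$, so
\[
\nm{v_T}\le2|\alpha|\sqrt B+2\nm{Sr^0}+2\nm{SG^\top f}/n\lesssim E .
\]
Using~\eqref{eq:e} once more, we conclude that
\begin{equation}\label{eq:cn}
\nm v+\nn f+\nn e\lesssim E .
\end{equation}

\paragraph{Step 3: survival.}
By~\eqref{eq:psi} and~\eqref{eq:t}, $\ip t{b^0}_n=\ip t\one_n-\theta\alpha$ for some $\theta\in[\nu^3/6,C]$. Also $\nn{b^0}\lesssim1+|\alpha|$. So~\eqref{eq:su} and~\eqref{eq:cn} give
\begin{equation}\label{eq:alpha}
\big|\alpha(1/M+\theta)-\ip t\one_n\big|\lesssim\Lambda\sqrt\Delta\,(1+|\alpha|).
\end{equation}
For small $c$, this first gives $|\alpha|\lesssim1$. Since $\ip t\one_n\ge\nu/2$, it then gives $\alpha>0$ and $\alpha\asymp(1+1/M)^{-1}$. Therefore $\nm v/\alpha\lesssim E/\alpha\lesssim\Lambda\sqrt\Delta$. \qed

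\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
Fix $A\ge1$ and $\nu'>0$. Suppose that $\kappa'>0$, that $\frac1n\sum_i|t_i|^3\le C$, and that $I=\{i:t_i\le1/(2A)\}$ has at least $\nu'n$ elements. Normalize each $w_p$ at level $\kappa'$. For $n\ge C$, with probability at least $c$, every $p\in\cP$ with $\nm v\le\alpha\le A$ satisfies $\cR(w_p)\ge c\min\{1,\Delta\}$. The constants may depend on $A$ and $\nu'$.
\end{lemma}
\begin{proof}
Evaluate $M,B,V,S$ at $s=\kappa'$. Since $V\le L+1$, (F1) gives $\nm{SG^\top}\lesssim\sqrt n$. Lemma~\ref{lem:self} gives $\nn{b-\psi(\alpha t)}\le\nn e\lesssim\nm v$. So~\eqref{eq:v} implies
\begin{equation}\label{eq:lb}
\nm v\gtrsim\nm{\alpha h_s+SG^\top\psi(\alpha t)/n}.
\end{equation}
We show that the two terms cannot cancel. Put $\xi=G^\top\one_I/\sqrt{|I|}$ and $G'=G-\one_I\xi^\top/\sqrt{|I|}$. These are independent, and $\xi$ is standard Gaussian. For $0\le\alpha\le A$ we have $\psi(\alpha t_i)\ge1/2$ on $I$. Hence
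\[
SG^\top\psi(\alpha t)/n=\rho\,S\xi/\sqrt n+SG'^\top\psi(\alpha t)/n\qquad\text{with }\rho\ge\sqrt{\nu'}/2 .
\]
For a constant $C_1\ge1$, consider the event
\[
\nm{S\xi}\ge C_1\nm S,\qquad \nm{S\xi}^2\ge nV/2,\qquad h_s^\top S\xi\ge0 .
\]
It has probability at least $\Prob(|Z|\ge C_1)/24$. To see this, require $|\xi_1|\ge C_1$, apply the Paley--Zygmund inequality to $\sum_{j\ge2}S_{jj}^2\xi_j^2$, and use the symmetry $\xi\mapsto-\xi$.

Condition on $\xi$ in this event, and put $x=S\xi/\nm{S\xi}+h_s/\nm{h_s}$, omitting the second term if $h_s=0$. By Lemma~\ref{lem:unif}, with conditional probability at least $1/2$,
\[
|x^\top SG'^\top\psi_p(\alpha t)|/n\le C_2\nm S/\sqrt n\qquad\text{for all }p\in\cP,\ |\alpha|\le A,
\]
where $C_2$ does not depend on $C_1$. Choose $C_1\ge4C_2/\sqrt{\nu'}$. Taking the inner product with $x$ in~\eqref{eq:lb} gives
\[
\nm v\gtrsim\alpha\sqrt B+\sqrt V .
\]
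Since $\nm v\le\alpha\le A$, we get $B\lesssim1$, and Lemma~\ref{lem:self} gives $\nn b\lesssim1$. By~\eqref{eq:su}, $\alpha(1+1/M)\lesssim1$. Therefore $\nm v^2/\alpha^2\gtrsim\Delta(\kappa')$.

If $\kappa'\ge\kappa/2$, then $\Delta(\kappa')\asymp\Delta$. Otherwise $L\lambda_n\ge\kappa-\kappa'>\kappa'$, and so $\Delta(\kappa')\ge V(\kappa')\ge(L+1)^{-2}$.
\end{proof}

We now prove Part 2 of the theorem. We may assume $\alpha>0$. If $\kappa'=0$, Lemma~\ref{lem:self} and $m>0$ give $\alpha\nn{t_-}\le\nn{Gv}\lesssim\nm v$, so $\cR\gtrsim1$. If $\kappa'>0$, normalize at level $\kappa'$. Then
\[
\alpha\nn{t_-}\le\nn{u_-}+\nn e\le\nn b+\nn e\lesssim1+\nm v .
\]
Since $\nn{t_-}\gtrsim1$, either $\cR\gtrsim1$, or $\nm v\le\alpha\le A$ for a constant $A$. In the second case Lemma~\ref{lem:lower} applies, because $I\supset I_-$. \qed

\section{Proofs of the exact results}

\subsection{Proof of Theorem~\ref{thm:exact} (closed form)}\label{app:exact}

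We keep the normalization and notation of Appendix~\ref{app:upper}.

\paragraph{Step 1: the survival.}
The function $x\mapsto x/M-\E[t\psi(xt)]$ has slope between $1/M+c$ and $1/M+C$, so $\alpha_p\asymp(1+1/M)^{-1}$. By~\eqref{eq:alpha} and the law of large numbers, which is uniform on bounded sets of $x$, its value at $x=\alpha$ is $o_\Prob(1)$. Hence $\alpha/\alpha_p\to1$ in probability.

It suffices to argue along subsequences on which $\alpha_p\to\bar\alpha$. Almost surely $\psi'$ is continuous at $\bar\alpha t$. The only case to check is $p=\infty$ with $t=\pm1$, and there $\bar\alpha\le\E t<1$. Thus $\beta_p\to-\E\psi'(\bar\alpha t)\in[\nu/3,1]$. Put $E_0=\alpha_p\sqrt\Delta$. Then $E_0\to0$, $\sqrt V\lesssim E_0$, and~\eqref{eq:cn} gives $\nm v+\nn f+\nn e=O_\Prob(E_0)$.

\paragraph{Step 2: linearization.}
We claim that
\begin{equation}\label{eq:lin}
\nm{S(G^\top f/n+\beta_pv)}=o_\Prob(E_0).
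\end{equation}
Redefine $H,T,K,e^0$ using $\eta=V^{1/4}$. Equations~\eqref{eq:K} and~\eqref{eq:e} still hold, and now $|H|=o(n)$ and $\nm{K-I}=o_\Prob(1)$. Moreover $\nm{S_T}\le\eta$ and $\nm{S_TG_T^\top}=o_\Prob(\sqrt n)$, which proves~\eqref{eq:lin} on the coordinates in $T$.

For the coordinates in $H$, let $W=\operatorname{diag}(\psi'(\bar\alpha t_i))$. Write $f_i=(W_{ii}+\vartheta_i)e_i$, where
\[
\vartheta_i=\int_0^1[\psi'(\alpha t_i+xe_i)-\psi'(\bar\alpha t_i)]\,dx .
\]
Then $|\vartheta_i|\le1$. Also $\nn\vartheta=o_\Prob(1)$, by continuity of $\psi'$ at $\bar\alpha t$ and because $|\alpha-\bar\alpha|+\nn e=o_\Prob(1)$. For any fixed $\rho>0$,
\[
\frac1n\nm{G_H^\top(\vartheta_ie_i)_i}\le\nn e\Big(\rho\nn\vartheta+\sup_{\nm x\le1}\nn{\max(|G_Hx|-\rho,0)}\Big).
\]
The supremum is at most $(\E\max(|Z|-\rho,0)^2)^{1/2}+o_\Prob(1)$. This follows from Gaussian concentration for each $x$, a union bound over an $\varepsilon$-net of size $(3/\varepsilon)^{|H|}=\exp(o(n))$, and $\nm{G_H}\lesssim\sqrt n$. Letting $\rho\to\infty$ shows that the left side is $o_\Prob(E_0)$.

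It remains to evaluate $G_H^\top We/n$ through the three terms of~\eqref{eq:e}.
\begin{itemize}
\item Apply (F1) to $G_H^\top$ and $-W$, with $x=|H|+\sqrt n$. This gives $\nm{G_H^\top WG_H/n+\beta_pI}=o_\Prob(1)$, so the first term contributes $-\beta_pv_H+o_\Prob(E_0)$.
\item Since $G_H$ is independent of $G_T$, we have $\E\nm{G_H^\top WG_Th_T/n}^2\le4B|H|/n$ and $\E\nm{G_H^\top W(K-I)x/n}^2\lesssim V\nn x^2|H|/n$. By Lemma~\ref{lem:unif}, the term $e^0$ contributes $o_\Prob(E_0)$.
\item The term $(K-I)f$ contributes $o_\Prob(E_0)$, since $\nm{K-I}=o_\Prob(1)$.
\end{itemize}
This proves~\eqref{eq:lin}.

\paragraph{Step 3: the Gaussian term.}
Let $b^*=\psi(\alpha_pt)$ and $\xi=G^\top b^*/\nm{b^*}$, which is standard Gaussian given $t$. When $\alpha$ and $\alpha_p$ are within $\varepsilon$ of $\bar\alpha$, we have $|\alpha\psi'(\alpha x)-\alpha_p\psi'(\alpha_px)|\le\omega_\varepsilon(x)$. Here $\omega_\varepsilon$ is deterministic and bounded, and tends to zero almost everywhere as $\varepsilon\to0$. By~\eqref{eq:layer}, \eqref{eq:K} and dominated convergence, $\nm{SG^\top(b^0-b^*)}/n=o_\Prob(\sqrt V)$. Since $\nn{b^*}=\sigma_p+o_\Prob(1)$, equation~\eqref{eq:lin} becomes
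\[
\nm{S(r+\beta_pv-\sigma_p\xi/\sqrt n)}=o_\Prob(E_0).
\]
Rearranging $v=\alpha h+Dr/\kappa$ gives
\[
v=\alpha h_{\kappa_p}+\beta_p^{-1}S_{\kappa_p}(r+\beta_pv).
\]
Divide by $\alpha$, and use $S_{\kappa_p}\preceq S$, Step 1 and~\eqref{eq:hs}. This gives the expansion.

For~\eqref{eq:exact}, note that $\kappa_p\asymp\kappa$ and $\sigma_p\asymp1$, so the bracket is of order $\Delta$. Under the additional condition, $\nm{S_{\kappa_p}\xi}^2=(1+o_\Prob(1))nV(\kappa_p)$ and $h_{\kappa_p}^\top S_{\kappa_p}\xi=o_\Prob(\sqrt{nBV})$. Expanding the square completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:compare} (comparison of losses)}\label{app:compare}

\paragraph{Proof of Part 1.}
If $M(\kappa)\to0$, then~\eqref{eq:scalars} gives $\alpha_p\sim M(\kappa)\E t$, $\sigma_p\to1$ and $1/\beta_p\to1/|\psi_p'(0)|=1+1/(p+1)$. By the remark after~\eqref{eq:hs}, $B(\kappa_p)$ lies between $B(\kappa)$ and $\beta_p^{-2}B(\kappa)$. Likewise $\beta_p^{-2}V(\kappa_p)$ lies between $V(\kappa)$ and $\beta_p^{-2}V(\kappa)$. Now apply~\eqref{eq:exact}.

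\paragraph{Proof of Part 2.}
Here $\kappa\sim d/n$, $M(\kappa)\to\infty$, $B=\nm\mu^{-2}=o(n/d)$ and $V(\kappa_p)\sim\beta_p^2n/d$. So~\eqref{eq:exact} applies and gives $\cR(w_p)\sim(\sigma_p/\alpha_p)^2n/d$.

Let $\bar\alpha=\lim\alpha_p$ and $b_\pm=\psi_p(\pm\bar\alpha)$. The limit of~\eqref{eq:scalars} reads $b_+=\gamma b_-$, and hence $\sigma_p^2\to(1-q)b_+^2+qb_-^2=\gamma b_-^2$. The definition of $\psi_p$ gives $b_--\bar\alpha=\theta(b_++\bar\alpha)$. Thus $b_-/\bar\alpha=(1+\theta)/(1-\gamma\theta)$, which yields $K_p$. This expression increases with $\theta\in[\gamma,1]$. Its endpoint values are $K_0=\gamma/(1-\gamma)^2$ and $K_\infty=4\gamma/(1-\gamma)^2$.

\paragraph{Proof of Part 3.}
Now $V(\kappa_p)\sim k/n$, so $\cR(w_p)\sim K_p\beta_p^{-2}k/n$. We have $\beta_\infty=1$. For finite $p$,
\[
\lim\beta_p\le q+(p+1)\frac{b_+}{\bar\alpha}\le q+(p+1)\frac{2\gamma}{1-\gamma}\le(4p+5)q .
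\]
The claim follows from $K_p\ge K_\infty/4$. \qed

\section{Proof of Theorem~\ref{thm:clean} (noiseless labels)}\label{app:clean}

In this section $t\sim|Z|$. Unless a probability is specified, statements hold with probability tending to one, uniformly in $p\in[0,\infty]$. Note that $a\ge0$, and that $a_i>a_j$ implies $m_i\le m_j$.

For $\omega\in(0,1/2)$, let $\mathcal C_\omega$ be the cone of vectors $a\ge0$ with the following property. For each $x\ge\omega\nn a$, the set $\{i:a_i>x\}$ differs in at most $\omega n$ elements from some set $\{i:t_i\le\theta\}$, $\theta\in\R$.

\begin{lemma}\label{lem:cone}
Fix $\varepsilon\in(0,1/2)$ and put $k=\lceil\varepsilon n\rceil$. There is $\omega>0$, depending only on $\varepsilon$, such that all $a\in\mathcal C_\omega$ satisfy $\nm v\ge\frac12\lambda_k\sqrt k\,\nm a$.
\end{lemma}
\begin{proof}
Let $g\sim\mathcal N(0,I_n)$, $Y_1=\max_\theta|\sum_{t_i\le\theta}g_i|$ and $Y_2=\max_{|J|\le\omega n}\nm{g_J}$. Then $\E Y_1\lesssim\sqrt n$ by Doob's inequality, and $\E Y_2\lesssim\sqrt{n\omega\log(1/\omega)}$ by a union bound.

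Let $a\in\mathcal C_\omega$ with $\nn a=1$. Split $a=\int_0^\infty\one_{\{a>x\}}dx$ at $x=\omega$ and $x=\omega^{-1/2}$. The top part has at most $\omega n$ nonzero entries, so
\[
g^\top a\le\omega\nm g_1+\omega^{-1/2}(Y_1+\sqrt{\omega n}\,Y_2)+\sqrt n\,Y_2 .
\]
For small $\omega$ and large $n$, the unit vectors of $\mathcal C_\omega$ therefore have Gaussian width $\mathsf w:=\E\sup_ag^\top a\le\sqrt k/4$.

Let $\Pi$ be a projection of rank $k-1$ in $\R^k$ that annihilates $D_{[k]}^{-1}h_{[k]}$. By~\eqref{eq:basic}, $\nm v\ge\lambda_k\nm{\Pi G_{[k]}^\top a}$. Gordon's inequality~\cite{gordon} says that the infimum of $\nm{\Pi G_{[k]}^\top a}$ over a set of unit vectors of width $\mathsf w$ is at least $\sqrt{k-2}-\mathsf w-x$, with probability $1-\exp(-x^2/2)$. Take $x=\sqrt k/8$.
\end{proof}

\paragraph{Step 1: $\Delta_0\to0$ is sufficient.}
We use an approximate form of sample compression~\cite{lw}. Choose $s$ with $M(s)\to\infty$ and $\tr S_s=o(n)$, and write $S=S_s$. Fix $\varepsilon$ and $k$ as in Lemma~\ref{lem:cone}, and put $N=|\alpha|+\nm v$. For $J\subset[n]$ with $|J|=k$, let $U_J$ be the span of $h$, $h_s$, the first $k$ coordinate vectors and $\{Dg_i:i\in J\}$. We claim that for some $J$,
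\begin{equation}\label{eq:compress}
v=v'+v'',\qquad v'\in U_J,\qquad \nm{v''}+\nn{Gv''}=o(N).
\end{equation}
Put $b=nsa$. Let $S_{>k}$ and $D_{>k}$ be $S$ and $D$ with their first $k$ diagonal entries set to zero.

Suppose first that $\nn b\le N$. By~\eqref{eq:v} we can take $v''=S_{>k}(v+r)$. We have $\nm{S_{>k}}\le\tr(S)/k=o(1)$. By (F1), $\nm{S^{1/2}(v+r)}\lesssim N$ and $\nm{GS_{>k}^{1/2}}=o(\sqrt n)$. This gives~\eqref{eq:compress}.

Suppose next that $\nn b>N$. Then~\eqref{eq:su} and $B\le1/M$ give $\ip tb_n=o(\nn b)$. For every fixed $x>0$,
\[
\ip\one b_n\le\ip tb_n/x+C\sqrt x\,\nn b .
\]
Hence $\ip\one a_n=o(\nn a)$. By Markov's inequality, the level sets in the definition of $\mathcal C_\omega$ have $o(n)$ elements, so $a\in\mathcal C_\omega$. Lemmas~\ref{lem:self} and~\ref{lem:cone} then give $(\sqrt n\lambda_k+\Omega)\nm a\le C_\varepsilon N$.

We also have $\sqrt n\kappa'\nm a\lesssim N$. Indeed, if $\kappa'>0$, normalize at level $\kappa'$. Lemma~\ref{lem:self} gives $\nn{n\kappa'a-\one}\le\nn u\lesssim N$. The left side is at least $\frac12\nn{n\kappa'a}$, because $a$ is nearly orthogonal to $\one$.

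Let $J$ index the $k$ largest entries of $a$, and let $a''$ be $a$ with these entries set to zero. Then $\nm{a''}^2\le\nm a_1^2/k=o(\nm a^2)$. Put $v''=D_{>k}G^\top a''$. By~\eqref{eq:basic}, $v-v''\in U_J$. By (F1),
\[
\nm{v''}+\nn{Gv''}\lesssim(\sqrt n\lambda_k+\Omega+\sqrt n\kappa')\nm{a''}=o(N).
\]
This proves~\eqref{eq:compress} in both cases.

Since $m>0$, equation~\eqref{eq:compress} gives $\frac1n\sum_i(\alpha t_i+g_i^\top v')_-=o(N)$. Apply (F2) with $I=J^c$ and $U=U_J$, taking a union bound over $J$. The omitted indices contribute at most $C\sqrt\varepsilon N$ to the sum of expectations. The law of large numbers for $t$, which is uniform over $(\alpha,\nm v)/N$, then gives
\[
\E_{t,Z}(\alpha t+\nm vZ)_-\lesssim\sqrt{\varepsilon\log(1/\varepsilon)}\,N .
\]
On the compact set $\{|\alpha|+x=1,\ x\ge0\}$, the continuous function $\E(\alpha t+xZ)_-$ vanishes only at $(1,0)$. Since $\varepsilon$ is arbitrary, $\sup_{p\in[0,\infty]}\cR(w_p)\to0$ in probability.

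\paragraph{Step 2: $\Delta\to0$ is sufficient.}
Passing to subsequences, either $M:=M(\kappa)\to\infty$ or $M$ is bounded. In the first case take $s=\kappa\sqrt M$. Then $1/M(s)\le M^{-1/2}$, and~\eqref{eq:trace} with $\eta=1$ gives $\tr(S_s)/n\le4V(\kappa)+2M^{-1/2}$. So $\Delta_0\to0$, and Step 1 applies.

Now let $M$ be bounded, and let constants depend on the bound. We follow Appendix~\ref{app:upper}, whose Step 1 does not use label noise. By~\eqref{eq:basic} and~\eqref{eq:prox},
\[
\tfrac34\nn b^2\le\ip b{Kb}_n\le1+\nn b,
\]
so $\nn{u_-}\le\nn b\lesssim1$. We have $G_Hv_H=u-\alpha t-\alpha G_Th_T-(K-I)b$, so (F2) with $I=[n]$ gives $\nm{v_H}\lesssim1+|\alpha|$. The same bound holds for $v_T$ by~\eqref{eq:v}. Then~\eqref{eq:su} gives $|\alpha|\lesssim1+\sqrt B\,|\alpha|$, and so $|\alpha|\le A$ for a constant $A$.

Step 2 of Appendix~\ref{app:upper} now applies with $I=\{i:t_i\le1/(2A)\}$. Step 3 applies with $\theta\in[0,C]$, because $1/M\gtrsim1$. Hence $\sup_p\cR(w_p)=O_\Prob(\Delta)$. A further passage to subsequences shows that $\min\{\Delta,\Delta_0\}\to0$ is sufficient.

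\paragraph{Step 3: necessity.}
Suppose that $\min\{\Delta,\Delta_0\}\ge c_1>0$ along a subsequence. Choose $\varepsilon$ small in terms of $c_1$, take $k$ and $\omega$ from Lemma~\ref{lem:cone}, and then choose $\zeta>0$ small. If $\kappa'>0$, normalize at level $\kappa'$. We claim that $\cR(w_p)\le\zeta^2$ forces $\kappa'>0$ and $\alpha\le1/\zeta$.

If not, Lemma~\ref{lem:self} gives $\nn{n\kappa'a}\lesssim\zeta\alpha$ and $\nn{m/\alpha-t}\lesssim\zeta$. Each level set $\{i:a_i>x\}$ lies between $\{i:m_i/\alpha<\theta\}$ and $\{i:m_i/\alpha\le\theta\}$ for some $\theta$. It can differ from $\{i:t_i\le\theta\}$ only where $|m_i/\alpha-t_i|>\sqrt\zeta$ or $|t_i-\theta|\le\sqrt\zeta$. By Markov's inequality and the Glivenko--Cantelli theorem, there are at most $C\sqrt\zeta\,n$ such indices. So $a\in\mathcal C_\omega$, and Lemma~\ref{lem:cone} gives $\nn{n\lambda_ka}\le C_\varepsilon\zeta\alpha$.

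Now take $s=(\lambda_k+\kappa')/\varepsilon$, so that $\nn{nsa}\le C_\varepsilon\zeta\alpha$. By~\eqref{eq:su} and $B\le1/M$,
\[
\frac1{M(s)}\le C_\varepsilon\zeta\big(1+M(s)^{-1/2}\big),\qquad\text{while}\qquad \frac{\tr S_s}n\le\frac kn+\frac{L\lambda_k+\kappa'}s\le(L+2)\varepsilon .
\]
For small $\varepsilon$ and $\zeta$ this gives $\Delta_0<c_1$, a contradiction. This proves the claim.

Lemma~\ref{lem:lower} with $A=1/\zeta$ now shows that $\inf_{p\in[0,\infty]}\cR(w_p)$ is bounded away from zero, with probability bounded away from zero. So no choice of $p_n$ is consistent.

\paragraph{Step 4: the MNI.}
Here $\psi'=-1$ everywhere, so Appendix~\ref{app:upper} applies with $I=[n]$ and $\theta=\nn t^2$. Thus $\Delta\to0$ is sufficient.

For necessity, suppose first that $\kappa'=0$. The vector $\alpha t+Gv$ is constant and $t$ has positive variance, so Lemma~\ref{lem:self} gives $|\alpha|\lesssim\nm v$. If $\kappa'>0$, normalizing at level $\kappa'$ gives $\alpha t=\one-b-e$, so $|\alpha|\lesssim1+\nm v$. In both cases, either $\cR\gtrsim1$ or Lemma~\ref{lem:lower} applies. \qed

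\end{document}
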